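# What Partitioned Regressions Say About the Confidential Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agency can answer a query about a regression coefficient privately by splitting its data at random into $M$ blocks and averaging the block $t$-statistics. The usual justification presumes a correct model and similar blocks. We ask what the blocks say about the full data without these assumptions, and we give an exact answer. For any design with $d$ columns and rows in general position, a uniformly chosen block is a volume sample from the data with a random set of rows deleted. The number deleted has the same distribution for every such design, with mean at most $d(M-1)$. Hence the expected block estimate is an average of full-data estimates after these deletions, and no smaller number of deletions suffices. We prove companion identities for $t$-statistics and partial correlations. Truncating the $t$-statistics at a fixed level destroys this property and can reverse a sign that survives the removal of any 1% of the rows. A smooth truncation restores it.

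## 1 Introduction

Analysts who work with synthetic or perturbed data often want to know whether a coefficient would be significant in the confidential data. Barrientos, Reiter, Machanavajjhala and Chen (2017), henceforth BRMC, propose a verification measure for this purpose. They partition the $n$ records at random into $M$ blocks, compute a $t$-statistic in each block, truncate it, and release a noisy rescaled average.

The privacy of this measure holds for every dataset. Its interpretation rests on two assumptions: the block estimates are approximately Gaussian about a common coefficient (A1), and each block's Gram matrix is close to $1/M$ times the full one (A2). The analyst cannot see the data to check either. Moreover, verification is most needed when the model fits poorly or a few records are influential. What, if anything, do the blocks say about the confidential regression then?

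In this article, we show that averaging over blocks is exactly equivalent to averaging over fits to the full data with about $d(M-1)$ rows deleted, where $d$ is the number of coefficients. This number does not depend on the sample size, the leverages or the residuals. We find its exact distribution and show that it is optimal. We then show that the BRMC truncation breaks the equivalence, and we give a replacement that preserves it.

The closest earlier results concern volume sampling, in which a block is chosen with probability proportional to the determinant of its Gram matrix. Such a block gives an unbiased estimate of the full fit, a fact that goes back to Jacobi (see Wu, 1986). Dereziński and Warmuth (2018) also compute its expected inverse Gram matrix. Uniform blocks are biased. Existing remedies change the sampling scheme (Dereziński et al., 2019, 2021) or bound the bias under moment conditions (Zhang et al., 2013). We show that a uniform block already is a volume sample, from a slightly smaller dataset. We know of no earlier statement of this fact.

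Several ingredients are borrowed. The mean number of deletions is the leverage sum computed by Cohen et al. (2015), which parallels the sampling lemma of Gärtner and Welzl (2001). Our tail bound compares two sample sizes, as in Clarkson and Shor (1989). The construction uses the Gaussian integral that makes inverse determinants completely monotone (Scott and Sokal, 2014). The deleted rows are the occupied sites of a boson point process (Shirai and Takahashi, 2003).

Later private tests for regression, including those of Alabi and Vadhan (2022), Kazan et al. (2023) and Brown et al. (2026), have accuracy guarantees under sampling models. For arbitrary data, Linder et al. (2025) privately release a value within the range that a statistic takes after $k$ deletions. Their $k$ is smaller than ours, but their method evaluates the statistic $n^{\Theta(k)}$ times. Ours runs in polynomial time and fits only block regressions. As a by-product, we find the exact sample size at which a small-ball condition guarantees finite least squares risk, improving on the condition of Mourtada (2022).

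Section 2 reviews the tools that we need. Section 3 proves the deletion identity, and Section 4 extends it to test statistics and standard errors. Section 5 gives two examples, one establishing optimality and one showing the effect of truncation. Section 6 presents the private procedure, and Section 7 discusses limitations.

## 2 Review of Differential Privacy and Volume Sampling

An algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if replacing one row changes the probability of any event by a factor of at most $e^\epsilon$. If replacing a row changes a vector by at most $\lambda$ in $\ell_1$ norm, then adding independent Laplace noise of scale $\lambda/\epsilon$ to its coordinates is $\epsilon$-DP (Dwork et al., 2006).

BRMC use subsample and aggregate (Nissim et al., 2007). For a random partition into blocks $S_1,\dots,S_M$, they release
$$\bar T^{t,\epsilon}=\frac1{\sqrt M}\sum_{l=1}^M[T(S_l)]_a+\mathrm{Lap}\Big(\frac{2a}{\epsilon\sqrt M}\Big),$$
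where $[\cdot]_a$ denotes truncation to $[-a,a]$. Its null reference distribution replaces the $T(S_l)$ with independent draws symmetric about zero.

For a real or complex matrix $U$ and a set $A$ of rows, write $U_A$ for the submatrix and $\Delta_U(A)=\det(U_A^*U_A)$. Empty determinants equal one. A *volume sample* of size $j$ from $B$ is a $j$-subset $A\subseteq B$ drawn with probability proportional to $\Delta_U(A)$.

Write $(j)_e=j(j-1)\cdots(j-e+1)$, and let $\operatorname{ave}_{j,B}$ denote the average over $j$-subsets $A$ of $B$. If $U$ and $V$ have $e\le j$ columns, the Cauchy–Binet formula gives
$$\operatorname{ave}_{j,B}\det(U_A^*V_A)=\frac{(j)_e}{(|B|)_e}\det(U_B^*V_B).\tag{1}$$

To allow rank deficiency, let the columns of $Q$ be an orthonormal basis for the column space of $U_B$, and define
$$\rho_U(A,B)=\det(Q_A^*Q_A),\qquad A\subseteq B.$$
This equals $\Delta_U(A)/\Delta_U(B)$ after redundant columns of $U_B$ are discarded. Enlarging the column space cannot increase $\rho_U$. Indeed, the old $Q_A^*Q_A$ becomes a principal submatrix of a matrix between $0$ and the identity, and Fischer's inequality applies.

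## 3 The Deletion Identity

We identify the dataset with $D=\{1,\dots,n\}$, where $n=Mm$. The response is $y$ and the $n\times d$ design is $X=[Z,x]$, where $x$ is the predictor of interest. An intercept, if present, is a column of $Z$. Unless stated otherwise, the data are fixed numbers. Let $\hat{\boldsymbol\beta}(A)$ be the least squares fit on the rows in $A$, and let $\hat\beta(A)$ be the coefficient of $x$. Throughout, $S$ is a uniform $m$-subset of $D$, which is the law of any one block.

Our objective is a random set $R$, with $S\subseteq R\subseteq D$, such that the deleted set $K=D\setminus R$ is small and $S$ is a volume sample from $R$. We give a construction general enough to cover test statistics as well.

Attach a real positive semidefinite matrix $G_i$ to each row. Put $G_A=\sum_{i\in A}G_i$, and let $\mathcal L_A$ be its range. For $A\subseteq B$, define
$$\rho(A,B)=\left\{\frac{\det(G_A|_{\mathcal L_B})}{\det(G_B|_{\mathcal L_B})}\right\}^{1/2}.$$
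For $A\subseteq B\subseteq C$ we have
$$\rho(A,C)=\rho(A,B)\,\rho(B,C).\tag{2}$$
This is immediate when $\mathcal L_B=\mathcal L_C$, and both sides vanish otherwise.

We use two choices of $G_i$.

- For real matrices $U,V$ with rows $u_i,v_i$, the block diagonal matrices $G_i=u_iu_i^\top\oplus v_iv_i^\top$ give $\rho=\sqrt{\rho_U\rho_V}$.
- For a complex matrix $U$, let $G_i$ represent the real quadratic form $w\mapsto|u_i^\top w|^2$ on $\mathbb C^e\cong\mathbb R^{2e}$. This gives $\rho=\rho_U$.

**Construction.** Given $S$, draw $g\sim N(0,G_S^+)$, where $+$ denotes the pseudoinverse. Delete each row $i\notin S$ for which the range of $G_i$ is not contained in $\mathcal L_S$. Keep each other row outside $S$ independently with probability $\exp(-g^\top G_ig/2)$. Let $R$ consist of $S$ and the kept rows.

**Lemma 1.** *For $B\supseteq S$, we have $P(B\subseteq R\mid S)=\rho(S,B)$. Given $R$, the probability that $S=A$ is proportional to $\rho(A,R)$ over the $m$-subsets $A$ of $R$. If also $m\ge2d+2$ and $\rho\ge\rho_{[X,y]}$, then*
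$$E|K|\le(d+1)(M-1),\qquad P(|K|\ge k)\le2^{d+1}e^{-k/(4M)}.\tag{3}$$

*Proof.* If $\mathcal L_B\neq\mathcal L_S$, both sides of the first identity vanish. Otherwise, the probability is the Gaussian integral $E\exp(-g^\top G_{B\setminus S}\,g/2)=\rho(S,B)$.

Inclusion–exclusion and (2) now give
$$P(R=B\mid S)=\rho(S,B)\,h(B),\qquad h(B)=\sum_{C\supseteq B}(-1)^{|C\setminus B|}\rho(B,C).$$
The factor $h(B)$ does not depend on $S$ or on $m$. It is nonnegative, as one sees by starting the construction from $S=B$. Since $S$ is uniform, Bayes' rule gives the second claim.

Under the additional hypotheses, (1) gives, for $j\ge d+1$,
$$\operatorname{ave}_{j,B}\rho(A,B)\ge\frac{(j)_{d+1}}{(|B|)_{d+1}}.\tag{4}$$
Take $j=m$ and $|B|=m+1$. A uniformly chosen row outside $S$ is then deleted with probability at most $(d+1)/(m+1)$, which bounds the mean.

For the tail, let $P_j$ refer to the construction started from a uniform $j$-subset. Then
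$$P_j(R=B)=h(B)\,\frac{(|B|)_j}{(n)_j}\,\operatorname{ave}_{j,B}\rho(A,B).$$
Set $s=\lfloor(m-d)/2\rfloor\ge m/4$. Choose an $(m-s)$-subset of $B$ by first choosing an $m$-subset, and apply (2) and (4):
$$\operatorname{ave}_{m-s,B}\rho(A,B)\ge\frac{(m-s)_{d+1}}{(m)_{d+1}}\operatorname{ave}_{m,B}\rho(A,B)\ge2^{-d-1}\operatorname{ave}_{m,B}\rho(A,B).$$
Hence $P_m(R=B)\le2^{d+1}(|B|/n)^sP_{m-s}(R=B)$. Summing over $|B|\le n-k$ proves the tail bound. ∎

For $0\le k\le n-m$, let $H(k)$ be the hypergeometric probability that $S$ contains at least $d$ of $k+d$ specified rows. We can now state the main result.

**Theorem 1.** *Suppose that $m\ge d$ and that every $d$ rows of $X$ are linearly independent. There is a random set $R\supseteq S$, constructed without reference to $y$, with the following properties.*

*(a) Given $R$, the block $S$ is a volume sample from $R$ with respect to $X$.*

*(b) For every $y$,*
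$$E\{\hat{\boldsymbol\beta}(S)\mid R\}=\hat{\boldsymbol\beta}(R),\qquad E\{(X_S^\top X_S)^{-1}\mid R\}=\frac{|R|-d+1}{m-d+1}(X_R^\top X_R)^{-1}.$$

*(c) Whatever the design, $P(|K|\le k)=H(k)$ and $E|K|=d(n-m)/(m+1)$.*

*Proof.* Apply Lemma 1 with $U=V=X$, so that $\rho=\rho_X$. This gives (a).

Part (b) then follows from the known moments of a volume sample, which we rederive. By Cramer's rule, each coordinate of $\Delta_X(A)\hat{\boldsymbol\beta}(A)$ is a determinant of the form in (1) with $e=d$. Each entry of $\Delta_X(A)(X_A^\top X_A)^{-1}$ is, up to sign, such a determinant with $e=d-1$. Average over $A\subseteq R$ and divide by the average of $\Delta_X(A)$.

For (c), Lemma 1 and (1) give, for $0\le j\le n-m$,
$$E\binom{|R|-m}{j}=\binom{n-m}{j}\frac{(m)_d}{(m+j)_d}.$$
The last ratio is the $j$th moment of $\Theta\sim\mathrm{Beta}(m-d+1,d)$. These moments determine the law of $|R|$, so $|K|$ is distributed as $\mathrm{Binomial}(n-m,1-\Theta)$. This gives the mean.

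Finally, assign independent uniform marks to all rows. The $d$th smallest mark in $S$ has the law of $1-\Theta$, so $|K|$ has the law of the number of unsampled rows with smaller marks. This number is at most $k$ exactly when $S$ contains at least $d$ of the $k+d$ rows with the smallest marks. ∎

The two identities in (b) are exact counterparts of the centering in A1 and the scaling in A2. In place of those assumptions, one deletes at most $d(M-1)$ rows on average.

## 4 Theoretical Properties

### 4.1 Test statistics

Let $W_{xx}(A)$, $W_{xy}(A)$ and $W_{yy}(A)$ be the inner products of the residuals of $x_A$ and $y_A$ after projection on the columns of $Z_A$. The partial correlation and the $t$-statistic are
$$r(A)=\frac{W_{xy}}{\sqrt{W_{xx}W_{yy}}},\qquad T(A)=\frac{\sqrt{\nu_A}\,r(A)}{\sqrt{1-r(A)^2}},\qquad\nu_A=|A|-\operatorname{rank}X_A.$$
For $t\in\mathbb R$, we also use
$$\omega_t(A)=\frac{2e^tW_{xy}}{e^{2t}W_{xx}+W_{yy}}=r(A)\operatorname{sech}(t-t_A),\qquad t_A=\tfrac12\log\frac{W_{yy}}{W_{xx}}.$$
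All three statistics are set to zero when $W_{xx}W_{yy}=0$. We allow $T=\pm\infty$ when $r=\pm1$.

**Theorem 2.** *Let $m\ge2d+2$. For each statistic below, there is a random set $R\supseteq S$ that satisfies (3) and the stated identity.*

*(a) If every $d+1$ rows of $[X,y]$ are linearly independent, then*
$$E\{T(S)\mid R\}=\kappa(R)\,T(R),\qquad\kappa(R)\ge\sqrt{\frac{m-d+1}{|R|-d+1}}.$$

*(b) For every dataset, $E\{r(S)\mid R\}=\kappa'(R)\,r(R)$ with $\kappa'(R)\ge1$.*

*(c) For every dataset and each $t$, $E\{\omega_t(S)\mid R\}=\omega_t(R)$.*

*Proof.* Each $\rho$ below is built from matrices whose columns lie in the span of $[X,y]$. Therefore $\rho\ge\rho_{[X,y]}$, and (3) holds. Put $c_e=(m)_e/(|R|)_e$ and $N(A)=\det(X_A^\top[Z,y]_A)$. Taking Schur complements gives
$$N=\Delta_ZW_{xy},\quad\Delta_X=\Delta_ZW_{xx},\quad\Delta_{[Z,y]}=\Delta_ZW_{yy},\quad\Delta_{[X,y]}=\Delta_Z(W_{xx}W_{yy}-W_{xy}^2).$$

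For (a), take $\rho=\sqrt{\rho_Z\rho_{[X,y]}}$. Given $R$, the law of $S$ is proportional to $\Psi=\sqrt{\Delta_Z\Delta_{[X,y]}}$. Since $T(A)\Psi(A)=\sqrt{|A|-d}\,N(A)$, equation (1) gives
$$E\{T(S)\mid R\}=\frac{\sqrt{m-d}\;c_dN(R)}{\operatorname{ave}_{m,R}\Psi(A)}.$$
By Cauchy–Schwarz and (1), the denominator is at most $\sqrt{c_{d-1}c_{d+1}}\,\Psi(R)$. The bound on $\kappa$ follows from
$$\frac{c_d^2}{c_{d-1}c_{d+1}}=\frac{(m-d+1)(|R|-d)}{(|R|-d+1)(m-d)}.$$

For (b) and (c), suppose first that $W_{xx}(R)W_{yy}(R)=0$. The same holds for every subset of $R$, so both sides vanish. Otherwise, discard redundant columns of $Z_R$, which changes no statistic on subsets of $R$. Then $X_R$ and $[Z,y]_R$ both have full column rank $e\le d$.

For (b), take $\rho=\sqrt{\rho_X\rho_{[Z,y]}}$ and $\Psi=\sqrt{\Delta_X\Delta_{[Z,y]}}$. We have $r\Psi=N$, including on sets where $\Psi=0$. The average of $N$ is $c_eN(R)$, and the average of $\Psi$ is at most $c_e\Psi(R)$. Their ratio gives the claim.

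For (c), take $\rho=\rho_U$ with the complex matrix $U=[Z,\,e^tx+\mathrm iy]$. Then $\Delta_U=e^{2t}\Delta_X+\Delta_{[Z,y]}$ and $\omega_t\Delta_U=2e^tN$. Averaging multiplies both $N$ and $\Delta_U$ by $c_e$, so their ratio is unchanged. ∎

When $d\ll m$, the lower bound in (a) is at least about $1/\sqrt M$. This is the rescaling that BRMC derive from A1 and A2.

### 4.2 Standard errors in small blocks

Privacy favors many small blocks, so it is useful to know when the expected variance of a block estimate is finite. For independent rows, Mourtada (2022) bounds it under a small-ball condition, provided that $m$ exceeds a sufficiently large multiple of $d$. Our construction gives an additive condition instead.

**Corollary 1.** *Let $X$ have $m\ge d$ independent rows distributed as $v$, where $Evv^\top=I_d$. Suppose that $P(|\theta^\top v|\le s)\le(Cs)^\alpha$ for all unit vectors $\theta$ and all $s>0$, where $0<\alpha\le1$. With $\Theta\sim\mathrm{Beta}(m-d+1,d)$,*
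$$E(X^\top X)^{-1}\preceq\frac{C^2(1+2/\alpha)\,E\Theta^{-2/\alpha}}{m-d+1}\,I_d.$$
*The bound is finite when $m>d-1+2/\alpha$, and this threshold is the best possible.*

*Proof.* Given $X$, draw $g=(g_1,g_2)$ with independent $N(0,(X^\top X)^{-1})$ components. Put $w(v)=\exp\{-(v^\top g_1)^2/2-(v^\top g_2)^2/2\}$, and let $\Theta=E\{w(v)\mid g\}$ for a fresh row $v$. Applying the Gaussian integral to $j$ fresh rows, and then exchangeability and (1), gives $E\Theta^j=(m)_d/(m+j)_d$. Thus $\Theta$ has the stated law.

Let $P_g$ have density $w/\Theta$ with respect to the law of $v$, and let $\Sigma_g$ be its second moment matrix. Given $g$, the rows have density proportional to $\det(X^\top X)$ with respect to $P_g^{\otimes m}$. Under $P_g^{\otimes m}$, Cauchy–Binet shows that the determinant has mean $(m)_d\det\Sigma_g$ and the adjugate has mean $(m)_{d-1}\operatorname{adj}\Sigma_g$ (see Dereziński et al., 2019). Hence
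$$E\{(X^\top X)^{-1}\mid g\}=\Sigma_g^{-1}/(m-d+1).$$
Since $P_g(|\theta^\top v|\le s)\le(Cs)^\alpha/\Theta$, integrating quantiles gives $\Sigma_g\succeq\Theta^{2/\alpha}I_d/\{C^2(1+2/\alpha)\}$. This proves the bound.

For $\alpha=1$, Gaussian rows show that the threshold is sharp. For $\alpha<1$, multiply a Gaussian row by $\zeta^{1/\alpha}$, with $\zeta$ independent and uniform on $(0,1)$, and normalize. The smallest eigenvalue of $X^\top X$ is at most the sum of the squared norms of any $m-d+1$ rows. For small $s$, it therefore lies below $s$ with probability at least a constant times $s^{\alpha(m-d+1)/2}$. Its reciprocal has infinite mean when $m\le d-1+2/\alpha$. ∎

## 5 Illustrations

### 5.1 The number of deletions is optimal

By (1), $\hat\beta(R)$ is a convex combination of block estimates. Theorem 1 therefore implies
$$E\hat\beta(S)\ge H(k)\min_{|A|\ge n-k}\hat\beta(A)+\{1-H(k)\}\min_{|A|=m}\hat\beta(A).\tag{5}$$
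The next result shows that $H(k)$ cannot be increased for any $k$.

**Theorem 3.** *For every $0\le k\le n-m$ and $\eta\in(0,1)$, there is a dataset satisfying the hypothesis of Theorem 1 with the following properties. Every $A$ with $|A|\ge n-k$ has $|\hat\beta(A)-1|\le\eta$. The estimate $\hat\beta(S)$ is within $\eta$ of $1$ with probability $H(k)$, and within $\eta$ of $-1$ otherwise.*

*Proof.* Choose generic $(z_i,x_i)\in\mathbb R^{d-1}\times\mathbb R$. Call the first $k+d$ rows heavy, and give them predictors $\Lambda(z_i,\theta x_i)$ and response $\Lambda\theta x_i$. Give the other rows predictors $(z_i,x_i)$ and response $-x_i$.

The exact fit to $d$ rows does not depend on $\Lambda$. If all $d$ rows are heavy, its coefficient is $1$. Otherwise, the limiting system as $\theta\to0$ is nonsingular and has solution $(0,-1)$. Fix $\theta>0$ so small that all these other systems are nonsingular, with coefficients within $\eta$ of $-1$.

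By (1), $\hat\beta(A)$ is a weighted average of the exact fits to $d$-subsets of $A$. The weight of a subset with $j$ heavy rows is proportional to $\Lambda^{2j}$. If $A$ has fewer than $d$ heavy rows, then $|\hat\beta(A)+1|\le\eta$. If it has at least $d$, then $\hat\beta(A)\to1$ as $\Lambda\to\infty$. Take $\Lambda$ large. ∎

The number of heavy rows in $S$ has mean $(k+d)/M$ and variance at most its mean. Thus, as $d\to\infty$, $H(k)\to0$ if $k+d\le(1-\eta)dM$, and $H(k)\to1$ if $k+d\ge(1+\eta)dM$. A sign that survives slightly fewer than $d(M-1)$ deletions can be reversed in nearly every block.

### 5.2 Truncation can reverse a robust sign

There is no analogue of Theorem 2 for the truncated statistic, even with an intercept and one predictor. The example uses the gap between the mean and median of a Poisson count, familiar from Feige (2006).

**Theorem 4.** *Fix $\epsilon>0$, and let $m,M\to\infty$ through multiples of $10$. There are datasets with $d=2$ such that, eventually, $T(A)\ge\sqrt n/100$ whenever $|A|\ge0.99n$. Nevertheless, for any truncation levels $0<a\le\sqrt m/12$, the statistic $\bar T^{t,\epsilon}$ is negative with probability tending to one, and its p-value tends to zero in probability.*

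*Proof.* Let $b^2=1.2m$. Place $0.8M$ outliers at $(x,y)=\pm(b,-b)$ and the other rows at $\pm(1,1)$, with balanced signs in both groups.

If $|A|\ge0.99n$, then $\sum_Ax_iy_i\ge0.99n-0.96n-o(n)$. Also, $|\sum_Ax_i|$ and $|\sum_Ay_i|$ are at most $0.01n+o(n)$. Thus, eventually, $W_{xy}(A)\ge0.029n$, while $W_{xx}(A)$ and $W_{yy}(A)$ are at most $1.96n$. Hence $r(A)\ge0.014$, which proves the first claim.

The number $J$ of outliers in a block converges in law to $\mathrm{Poisson}(0.8)$. The block sums of $x$ and $y$ are $O_P(\sqrt m)$, so
$$r(S)=\frac{1-1.2J}{1+1.2J}+o_P(1).$$
The fraction equals $1$ when $J=0$ and is at most $-1/11$ otherwise. With probability tending to one, $[T(S)]_a$ therefore equals $a$ if $J=0$ and $-a$ if $J\geq1$. (An arbitrarily small perturbation of $y$ removes the perfect fits at $J=0$.)

Two given blocks both avoid the outliers with probability tending to $e^{-1.6}$. By Chebyshev's inequality, the fraction of blocks without outliers tends to $e^{-0.8}$. It follows that, in probability,
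$$\bar T^{t,\epsilon}/(a\sqrt M)\longrightarrow2e^{-0.8}-1<-0.1.$$
Under the reference distribution, the same ratio has mean zero and variance at most $1/M+8/(\epsilon M)^2$. ∎

## 6 Choosing the Truncation Without a Model

The identity $\sqrt{\nu_A}\,r=T/\sqrt{1+T^2/\nu_A}$ shows that the partial correlation is a rescaled smooth truncation of $T$, at a level of about $\sqrt m$. Theorem 4 rules out hard truncation at any smaller order. Theorem 2 suggests using $r$ and $\omega_t$ together: averaging $r$ does not understate a robustly positive correlation, and averaging $\omega_t$ does not overstate one.

Suppose that the analyst asks whether $T>c$, for some $c\ge0$. The choice $c=0$ asks for the sign, and replacing $y$ with $-y$ handles the other direction. For a failure probability $\delta\in(0,1)$, put
$$k=\lceil4M(d+1+\log M)\rceil,\qquad\ell=\log(3/\delta),\qquad\tau=\frac{3+\sqrt{2\ell}+5\ell/\epsilon}{M}.$$
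We assume $k<n-d$, which implies $m\ge2d+2$.

**Algorithm 1.**

1. Draw $M^2$ independent uniform partitions into $M$ blocks. Let $\bar r$ and $\bar\omega(t)$ be the averages of $r$ and $\omega_t$ over all the blocks.
2. Compute a number $\omega^*$ between $\sup_t\bar\omega(t)-1/M$ and $\sup_t\bar\omega(t)$.
3. Add independent Laplace noise of scale $5/(\epsilon M)$ to $\bar r$ and $\omega^*$, and release the results $\tilde r$ and $\tilde\omega$.
4. Report *significant* if $\tilde\omega-\tau>c/\sqrt{c^2+n-k-d}$. Otherwise, report *not significant* if $\tilde r+\tau<c/\sqrt{c^2+n}$. Otherwise, report *inconclusive*.

Step 2 takes polynomially many real operations. We have $|\bar\omega'|\le1$, and $|\bar\omega(t)|\le1/M$ when $t$ is farther than $\log(2M)$ from every block's $t_A$. It therefore suffices to take the largest of zero and the values at multiples of $1/M$ within $1+\log(2M)$ of some $t_A$.

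**Theorem 5.** *Algorithm 1 is $\epsilon$-DP. For any dataset, let $r^-$ and $r^+$ be the minimum and maximum of $r(A)$ over $|A|\ge n-k$. With probability at least $1-\delta$,*
$$\tilde\omega\le\max(r^+,0)+\tau\qquad\text{and, if }r^-\ge0,\qquad\tilde r\ge r^--\tau.$$
*On this event, any report other than inconclusive is the verdict of the $t$-test on the confidential data with at most $k$ rows deleted.*

*Proof.* Replacing a row affects one block in each partition. It changes $\bar r$ by at most $2/M$ and $\omega^*$ by at most $3/M$. This proves privacy.

By (3), $P(|K|>k)\le1/M$. Theorem 2(c) gives $E\omega_t(S)\le\max(r^+,0)+1/M$ for every $t$. If $r^-\ge0$, Theorem 2(b) and the bound $|r|\le1$ give $Er(S)\ge r^--2/M$.

By Hoeffding's inequality over the partitions, $\bar r\ge Er(S)-\sqrt{2\ell}/M$ except with probability $e^{-\ell}$.

For $\bar\omega$, use the Hilbert norm $\|f\|^2=\int(f^2+f'^2)$, which satisfies $\sup|f|\le\|f\|$. Each function $t\mapsto\omega_t(A)$ has squared norm at most $\|\operatorname{sech}\|^2=8/3$. Independence of the partitions therefore gives $E\sup_t|\bar\omega(t)-E\omega_t(S)|\le2/M$. By McDiarmid's inequality, this supremum is at most $(2+\sqrt{2\ell})/M$ except with probability $e^{-\ell}$.

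Each Laplace variable exceeds $5\ell/(\epsilon M)$ in the harmful direction with probability $e^{-\ell}/2$. A union bound proves the two inequalities. The last claim follows because $T(A)>c$ is equivalent to $r(A)>c/\sqrt{c^2+\nu_A}$, and $n-k-d\le\nu_A\le n$. ∎

For fixed $\epsilon$, $\delta$ and $\tau$, the number of deletions is $O(d)$. No bounds on the data or rank conditions are needed.

It remains to show that the algorithm is decisive when the model holds. The deletion identity lets us replace A2 with a condition on the coefficient of interest alone. The condition allows, for example, rare nuisance categories that are absent from most blocks.

**Theorem 6.** *Consider fixed designs with $y\sim N(Z\gamma+\beta x,\sigma^2I_n)$, where $\mathcal I=W_{xx}(D)>0$ and $\mu=\beta\sqrt{\mathcal I}/\sigma$ is bounded. Fix $\epsilon$ and $\delta$. Suppose that $M\to\infty$, $k/n\to0$, and*
$$\min_{|A|\ge n-k}W_{xx}(A)/\mathcal I\longrightarrow1.$$

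*(a) If $a\to\infty$ and $a/\sqrt M\to0$, then $\bar T^{t,\epsilon}-T(D)\to0$ in probability.*

*(b) If $M/\sqrt n\to\infty$, then for fixed $c>0$, Algorithm 1 reports the verdict of the $t$-test on $D$ with probability tending to one.*

*Proof.* Take $\sigma=1$. The hypotheses imply that $m\to\infty$ and $d/m\to0$.

*Information in a block.* Put $Y=MW_{xx}(S)/\mathcal I$. Residual sums of squares are superadditive, so the values in one partition satisfy $\sum_lY_l\le M$. In particular, $EY\le1$.

Apply Lemma 1 with $\rho=\rho_X$. The event $\mathcal G=\{|K|\le k\}$ has probability tending to one. On $\mathcal G$, discard redundant columns of $Z_R$. Since $1/W_{xx}=\Delta_Z/\Delta_X$ wherever $\Delta_X>0$, equation (1) gives
$$E\{1/W_{xx}(S)\mid R\}\le\frac{n}{(m-d+1)W_{xx}(R)}.$$
Thus $E(Y^{-1};\mathcal G)\le1+o(1)$, and so $E(Y+Y^{-1}-2;\mathcal G)\to0$. The integrand is nonnegative and vanishes only at $Y=1$. Hence $Y\to1$ in probability, and also in $L^1$ because $EY\le1$.

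*Gaussian scores.* Condition on a partition, and put $\xi_l=W_{xy}(S_l)/\sqrt{W_{xx}(S_l)}$. When $Y_l=0$, use an auxiliary independent standard normal instead. The $\xi_l$ are independent $N(\mu_l,1)$, with $\mu_l=\mu\sqrt{Y_l/M}$ and $\sum_l\mu_l^2\le\mu^2$.

Define $\xi$ in the same way from $D$, so that $T(D)=\xi+o_P(1)$. The residual of $x$ within $S_l$ is orthogonal to $Z_{S_l}$, which gives $\operatorname{Cov}(\xi_l,\xi)=\sqrt{Y_l/M}$. With $b=M^{-1}\sum_l\sqrt{Y_l}\in[0,1]$, the difference $M^{-1/2}\sum_l\xi_l-\xi$ has conditional mean $\mu(b-1)$ and variance $2(1-b)$. Since $b\to1$ in $L^1$, the difference tends to zero in $L^2$.

*Remainders.* When $Y_l>0$, we have $W_{yy}(S_l)=\xi_l^2+\chi_l^2$, where $\chi_l^2$ is an independent chi-squared variable with between $m-d$ and $m$ degrees of freedom. Put $t_0=\frac12\log(n/\mathcal I)$, and let $e_l$ be any one of
$$[T(S_l)]_a-\xi_l,\qquad\sqrt m\,r(S_l)-\xi_l,\qquad s\mapsto\sqrt m\,\omega_{t_0+s}(S_l)-\xi_l\operatorname{sech}s.$$
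The last is measured in the Hilbert norm above. Since $t_{S_l}-t_0=\frac12\log\{(\xi_l^2+\chi_l^2)/(mY_l)\}$, each remainder tends to zero in probability. Each has norm at most a constant times $|\xi_l|(1+\sqrt{m/\chi_l^2})$, or times $|\xi_l|$ when $Y_l=0$. These bounds have bounded fourth moments, so $E\|e_l\|^2\to0$. The same holds under $\beta=0$, whose expectation we denote by $E_0$.

Given the partition, the $e_l$ are independent. The centered part of $M^{-1/2}\sum_le_l$ therefore tends to zero in $L^2$. For the conditional means, note that $e_l$ is odd in $\xi_l$, so $E_0e_l=0$. A change of measure and Cauchy–Schwarz give, conditionally on the partition,
$$\|Ee_l\|^2\le(e^{\mu_l^2}-1)E_0\|e_l\|^2,\qquad\Big\|M^{-1/2}\sum_lEe_l\Big\|^2\le(e^{\mu^2}-1)\,\frac1M\sum_lE_0\|e_l\|^2.$$
Hence $M^{-1/2}\sum_le_l\to0$ in $L^2$.

The Laplace noise in (a) vanishes, which proves (a). Averaging over partitions preserves $L^2$ convergence, and in (b) we have $\sqrt n/M\to0$. Therefore
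$$\sqrt n\,\tilde r=\xi+o_P(1),\qquad\sqrt n\,\tilde\omega=\max(\xi,0)+o_P(1),\qquad\sqrt n\,\tau\to0.$$
Both thresholds in Step 4, multiplied by $\sqrt n$, tend to $c$. Since $\xi$ has a bounded density, (b) follows. ∎

## 7 Concluding Remarks

The number of blocks has an interpretation that needs no model. Choosing $M$ amounts to allowing about $d(M-1)$ records to be set aside. This links private verification to the question, studied by Broderick et al. (2020), of whether a finding survives the removal of a few observations.

The results have limits. The factors $\kappa$ and $\kappa'$ are bounded only from below, which is why Algorithm 1 uses two statistics and can be inconclusive on irregular data. Resolving correlations of order $n^{-1/2}$ takes $M$ of order at least $\sqrt n/\epsilon$. At that resolution, Theorem 5 protects only verdicts that survive about $d\sqrt n/\epsilon$ deletions, and borderline verdicts still rely on Theorem 6. Theorem 3 establishes optimality for block averages, not for all private algorithms. Finally, the proofs use the determinantal form of least squares, and we do not know whether a comparable identity holds for generalized linear models.
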